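# Recruitment Strategies That Take a Second Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

A recruiting committee can send offers in several rounds. Waiting tells it how many positions are already filled, but candidates who wait are less likely to accept, and there is a penalty for exceeding the hiring target. Earlier approximation algorithms treat two extremes, a single batch with a soft target and many rounds with a hard cap, and achieve constant factors. We give a polynomial-time approximation scheme for the whole problem. It competes with the best fully adaptive policy, for any number of rounds, any target, any schedule of declining yield, and linear, quadratic or infinite overshoot penalties. The exponent of the running time depends only on the accuracy. In particular, the ratio for filling identical positions by parallel offers improves from $1-1/e$ to $1-\epsilon$. The proof shows that a near-optimal policy needs to manage only logarithmically many bundles of candidates at a time. We also show that the soft-target problem is strongly NP-hard and has no fully polynomial scheme unless P = NP.

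## 1 Introduction

A committee that keeps a waitlist gives up yield in exchange for information. By holding offers back, it learns how many positions are filled before it takes further risk. But the season has few rounds, and candidates lose interest while they wait. The right first batch depends on what the committee will do after each possible set of replies.

Two models capture parts of this decision. Purohit, Gollapudi and Raghavan [11] allow several rounds of parallel offers, but never more offers than open positions. They suggest relaxing this cap as a direction for future work. Kehne, Procaccia and Wang [10] replace the cap by a penalty. They allow only one batch, in part because delay reduces yield.

Lost yield is a cost that can be weighed against the value of information. We therefore put it in the model and let the algorithm decide when to wait:

> *Choose a batch of offers in each round, in light of the earlier replies, to maximize the expected value of the hires minus the expected penalty on their number, when acceptance probabilities decline over time.*

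**Our results.** We give a polynomial-time approximation scheme (PTAS) for this problem (Theorem 1). It covers both one-sided losses of [10] and the hard cap of [11]. For the two-sided losses of [10], it approximates the improvement over hiring nobody. No parameter other than the accuracy is treated as a constant, and neither the target nor the deadline is relaxed. For soft targets, we also rule out a fully polynomial scheme unless P = NP (Theorem 3).

The main new ingredient is that the risk of a batch can be certified by a constant number of linear inequalities, even when that risk comes from an exponentially unlikely event (Lemma 3). This lets us compress an arbitrarily long sequence of batches into $O(\log n)$ bundles (Lemma 4).

**Related work.** For parallel offers under a hard cap, Purohit et al. [11] obtain a ratio of $1/8$. Epstein and Ma [5] improve it to $1-1/e$, also for heterogeneous positions. This is the best ratio we know of, even for identical positions.

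For a single batch with linear overshoot penalty, Kehne et al. [10] obtain a constant factor in time whose exponent grows at least as $1/p_{\min}^2$, where $p_{\min}$ is the smallest acceptance probability. They give an additive fully polynomial scheme for the two-sided quadratic loss and leave the one-sided quadratic loss open. Epstein and Ma [5] also analyze value-ordered single batches, with a ratio that depends on the smallest value. Du, Li and Yu [3] study multiphase recruitment with a soft target in a high-volume limit. Dughmi et al. [4] show that a batched Pandora's box problem, whose objective also has mixed signs, is NP-hard to approximate within any factor.

The closest technique is that of Fu, Li and Xu [7]. They give a PTAS for dynamic programs that select one item per step and have constantly many possible values. Our actions are arbitrary subsets, and our number of hires is unbounded. The first part of our Lemma 2 adapts their block-adaptive policies, which originate with Bhalgat, Goel and Khanna [1]. Its second part uses the random-path idea from work on adaptivity gaps [8, 11]. We also use linear grouping [6], the enumeration of logarithmically many profit classes due to Chekuri and Khanna [2], and the standard sparsity of basic solutions to linear programs.

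## 2 Problem Formulation

There are $n\ge2$ candidates with values $x_i>0$ and probabilities $p_i\in(0,1]$. There are $T$ rounds with yield factors $1=\beta_1\ge\dots\ge\beta_T>0$. All of these are rational numbers listed in the input.

In round $t$, a *policy* sends offers to a batch $S_t$ of candidates who have not had one. Each $i\in S_t$ accepts independently with probability $\beta_tp_i$, and the replies are observed before the next round. If $N$ is the number of hires and $R(\pi)$ is their expected total value, the objective is
$$U(\pi):=R(\pi)-\mathbb E\,\Lambda(N),\qquad \mathrm{OPT}:=\max_\pi U(\pi).$$

Given a target $M\in\mathbb N_+$ and $\lambda>0$, the losses $L_1^+$ and $L_2^+$ have penalties $\Lambda(k)=\lambda(k-M)_+$ and $\lambda(k-M)_+^2$. The two-sided losses $L_1$ and $L_2$ use $|k-M|$ instead. The *hard cap* is the case $\lambda=\infty$ of $L_1^+$. Setting $T=1$ gives the model of [10]. The hard cap with $\beta_t\equiv1$ gives the parallel model of [11].

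A nonnegative sequence is *log-concave* if its support is an interval on which its logarithm is concave. We call $\Lambda$ *regular* if it is finite, nondecreasing, convex and log-concave, with $\Lambda(0)=0$. The penalties $L_1^+$, $L_2^+$ and $\lambda k(k-1)$ are regular.

We describe an offer by its *reward* $\beta_tp_ix_i$ and its *probability* $\beta_tp_i$, and will later alter these two numbers separately. For a collection $S$ of offers, $R(S)$ is the total reward, the *mass* $\mu(S)$ is the total probability, and $X_S$ is the number of acceptances. The *gain* of a batch at count $a$ is
$$g_a(S):=R(S)-\mathbb E[\Lambda(a+X_S)-\Lambda(a)].$$
If $A_t$ is the count of hires before round $t$, then $U(\pi)=\mathbb E\sum_tg_{A_t}(S_t)$ for regular $\Lambda$.

## 3 Theoretical Results

**Theorem 1.** *Fix $\epsilon>0$. For $L_1^+$, $L_2^+$ and the hard cap, one can compute in polynomial time a randomized policy $\pi$, itself executable in polynomial time, with*
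$$U(\pi)\ge(1-\epsilon)\,\mathrm{OPT}.$$
*For $L_1$ and $L_2$, the guarantee is $U(\pi)-U(\emptyset)\ge(1-\epsilon)(\mathrm{OPT}-U(\emptyset))$, where $\emptyset$ is the policy that makes no offers.*

All proofs are in Appendix A. In Sections 3.1–3.3, $\Lambda$ is regular and $1/\epsilon\ge8$ is an integer. Constants in $O(\cdot)$ may depend on $\epsilon$.

### 3.1 Warm-Up: Few Candidates

With $O(\log n)$ candidates, dynamic programming over the round, the count and the set of unused candidates would take polynomial time. Our aim is to reach this situation with bundles in place of candidates. We use three simple facts throughout.

- For a fixed reward, $g_a(S)$ is nonincreasing in $a$ and in each probability.
- Deleting an offer lowers $g_a(S)$ by at most its reward.
- From any point of the process, the expected future gain is at most OPT. Indeed, a new policy could wait until that round and imitate the continuation with no more hires on record.

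### 3.2 The Algorithm

**Thinning.** Let $b_t$ be the largest power of $1-\epsilon$ that is at most $\beta_t$. Let $q_i$ be the largest such power that is at most $(1-\epsilon)p_i$. The *weight* of candidate $i$ is $w_i:=(1-\epsilon)q_ix_i$. A *thinned offer* has reward $b_tw_i$ and probability $b_tq_i$, and so
$$b_tq_i\le(1-\epsilon)\beta_tp_i,\qquad (1-4\epsilon)\beta_tp_ix_i\le b_tw_i\le\beta_tp_ix_i.\tag{1}$$

**Epochs and eras.** An *epoch* is a maximal interval of rounds with the same factor $b_t$. Let $G$ be the least integer with $(1-\epsilon)^G\le\epsilon/2$. If $b_t=(1-\epsilon)^k$, the *band* of round $t$ is $\lfloor k/G\rfloor$.

Given an offset $o\in\{0,\dots,1/\epsilon-1\}$, a round is *idle* if its band is congruent to $o$ modulo $1/\epsilon$. The rounds whose bands lie strictly between two consecutive such integers form an *era*. An era has at most $G/\epsilon$ epochs, and the ratio of any two of its factors is at least $\kappa:=(1-\epsilon)^{G/\epsilon}$. Each factor in an era is at most $\epsilon/2$ times each factor in an earlier era.

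**Bundles.** A *bundling* is a collection of disjoint sets of candidates, called *types*, each divided into *bundles* of equal size. Type $j$ has a nominal weight $\bar w_j$ and a nominal probability $\bar q_j\in\{q_1,\dots,q_n\}$. These satisfy $\bar w_j\le w_i$ and $\bar q_j\ge q_i$ for every member $i$. Lemma 4 supplies a family $\mathcal F$ of polynomially many bundlings, each with $O(\log n)$ bundles.

**The nominal process.** Nothing happens in idle rounds. At the start of each era we choose a bundling from $\mathcal F$. All its bundles are available, regardless of what was used in earlier eras.

A *move* takes the next $r\ge1$ rounds, which must lie in one epoch, and a possibly empty set of available bundles. For each type, it deals the chosen members to the $r$ rounds in round-robin order. A member of type $j$ dealt to round $t$ is an offer with reward $b_t\bar w_j$ and probability $b_t\bar q_j$. Each batch $S$ in turn earns $g_a(S)_+$ at the current count $a$. The count then increases by $X_S$, whatever the sign of the gain.

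---

**Algorithm 1** BUNDLEDOFFERS

1. For each offset, solve the nominal process by backward induction. Keep the best offset, and let $D$ be its optimal value.
2. Follow the optimal nominal strategy. When a batch in round $t$ has positive nominal gain, consider each member $i$ who was in no earlier such batch. Independently send $i$ an offer with probability $b_tq_i/(\beta_tp_i)$. Send no other offers.
3. Draw each nominal reply with its nominal probability, coupled so that a real acceptance is always a nominal acceptance.

---

A state consists of a round, a count of at most $nT$, a bundling and a subset of its bundles. There are polynomially many states and moves. Their values and transition probabilities are computed by convolution. Given the table of values of $\Lambda$, the algorithm therefore runs in polynomial time.

**Lemma 1** (Execution). *The policy of Algorithm 1 has $U(\pi)\ge D$.*

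Let $\mathrm{OPT}_W$ be the best value of a policy that always satisfies $\sum_tR(S_t)\le W$.

**Theorem 2.** *For every regular penalty and every $W>0$, we have $D\ge\mathrm{OPT}_W-11\epsilon W$.*

### 3.3 Why Bundles Suffice

We first remove most of the adaptivity. A *list* $L$ is a sequence of disjoint batches in consecutive rounds, divided into consecutive *groups*. Each group has an integer *label* $\alpha\ge0$, which is the count for which its batches were planned. The *worth* $\Gamma(L)$ is the sum of $g_\alpha(S)_+$ over the batches. Set
$$K:=\lceil64\epsilon^{-2}\ln(2/\epsilon)\rceil,\qquad\delta:=\epsilon/(K+1),\qquad K_l:=K(1+\epsilon/4)^l.$$

A *script* is a rooted tree in which each node $v$ has a count $a_v$ and a list $L_v$. The root has count $0$. The lists on a path from the root occupy consecutive rounds starting from round 1, use disjoint candidates, and have total reward at most $W$. There are two kinds of nodes.

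- At an *inner* node, $L_v$ is one group with label $a_v$. It is a single batch or has mass at most $\delta$.
- At a *final* node, the first batch, if any, is a group with label $a_v$. Each later batch is preceded on the path by total mass $u>K$. The later batches with $K_l\le u<K_{l+1}$ form the group of *level* $l$, with label $\lfloor(1-\epsilon/4)K_l\rfloor$.

The *walk* starts at the root. From an inner node $v$ it draws $X_{L_v}$ and moves to the child with count $a_v+X_{L_v}$. It stops at a final node, or when the required child does not exist. The worth of the script is the expected total worth of the visited lists.

**Lemma 2** (Scripts). *For a constant $Z=Z(\epsilon)$, there is a script with at most $Z$ nodes and worth at least $\mathrm{OPT}_W-3\epsilon W$.*

A script has few nodes, but each may hold many large batches. To simplify a batch, we must exchange its members while controlling its expected penalty. Closeness in total variation is not enough, because $\lambda$ may be exponentially large. The next lemma gives relative error. For a multiset $Q$ of probabilities, $X_Q$ is the corresponding sum of independent Bernoulli variables.

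**Lemma 3** (Risk certificates). *For each $\xi\in(0,1)$ there is $m=m(\epsilon,\xi)$ with the following property. Let $\phi:\mathbb N\to[0,\infty)$ be nondecreasing, convex and log-concave. Let $Q$ be a finite multiset of probabilities that are powers of $1-\epsilon$. There are at most $m$ nonnegative functions $\ell$ such that*
$$\mathbb E\,\phi(X_{Q'})\le(1+\xi)\,\mathbb E\,\phi(X_Q)$$
*for every finite multiset $Q'$ of values occurring in $Q$ that satisfies $\sum_{p\in Q'}\ell(p)\le(1-\xi)\sum_{p\in Q}\ell(p)$ for each of these functions.*

We use one linear program to reduce a list to $O(\log n)$ distinct batches, with repetitions. A second one, with $O(1)$ constraints per batch, makes these batches sparse. They can then be rounded to whole bundles.

**Lemma 4** (Compression). *Fix $\xi\le\epsilon$ with $1/\xi$ an integer, and let $h:=\lceil8\xi^{-1}\ln(n/\xi)\rceil$. In polynomial time one can compute a family $\mathcal F$ of bundlings, each with $O(\log n)$ bundles, such that for every nonempty set $P$ of candidates some bundling in $\mathcal F$ has the following property.*

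*Let $L$ be any list of thinned offers to members of $P$, with at most $h$ groups, lying in one epoch with factor $b$. Then $L$ has a replacement $L'$, consisting of moves on the same rounds, such that:*

*(a) The offers of $L'$ can be matched injectively to offers of $L$ with at least the same reward and probability.*

*(b) Each nonempty batch of $L'$ is assigned to a group of $L$ and carries its label. The mass preceding it in $L'$ is at most the mass preceding that group's last batch in $L$.*

*(c) $\Gamma(L')\ge\Gamma(L)-16\,\xi\,b\,w(P)$, where $w(P)=\sum_{i\in P}w_i$.*

*(d) If several such lists use disjoint candidates, there are enough bundles of each type for all their replacements together.*

Lemmas 2 and 4 yield Theorem 2. Its error is measured against the reward, which can be far larger than the objective. The last lemma removes this difficulty and leads to Theorem 1.

**Lemma 5** (Bounded reward). *Let the penalty be $L_2^+$, or $\lambda k(k-1)$, or $L_1^+$ with all $x_i\le\lambda$. For each $\zeta\in(0,1)$ there is a constant $C(\zeta)$ such that $W=C(\zeta)\,\mathrm{OPT}$ satisfies $\mathrm{OPT}_W\ge(1-2\zeta)\,\mathrm{OPT}$.*

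### 3.4 Hardness

**Theorem 3.** *For $L_1^+$ and $L_2^+$, computing $\mathrm{OPT}$ is strongly NP-hard, even when $M=1$, $\lambda=2$ and $\beta_t\equiv1$. Unless P = NP, it cannot be approximated within a factor $1-\epsilon$ in time polynomial in the input length and $1/\epsilon$.*

When acceptances are rare, the expected penalty of a round is nearly quadratic in its mass. The committee must then balance the mass across rounds, which encodes 3-Partition.

## 4 Discussion

Soft targets, waitlists and the cost of delay can be optimized together to any fixed accuracy. The result concerns complexity, and Algorithm 1 is not a practical procedure: the exponent given by our proof is doubly exponential in a polynomial of $1/\epsilon$. The script structure may be more useful in practice. It shows that a committee can keep a bounded number of contingency plans, and otherwise only decide whether the next planned batch is still worth sending.

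Log-concavity of the penalty is used only to apply Lemma 3. We do not know whether every convex penalty admits a PTAS. We also leave open candidate-specific rates of decay, heterogeneous positions, and NP-hardness under the hard cap.

## A Proofs

### A.1 Preliminaries

We use two classical facts. Convolving a log-concave sequence with a finitely supported log-concave sequence preserves log-concavity (see [9]). Replacing a Bernoulli summand by an independent Poisson variable of the same mean cannot lower the expectation of a convex function.

**Lemma 6** (Concentration). *In any process that chooses batches adaptively, let $A$ be the count and $u$ the mass so far. With probability at least $1-\epsilon$, we have $|A-u|\le(\epsilon/4)\max(u,K)$ after every round.*

*Proof.* For every real $s$, the process $\exp(sA-(e^s-1)u)$ is a nonnegative supermartingale starting at 1. Take $s=\pm\epsilon/8$. By the maximal inequality, each of the two processes ever exceeds $2/\epsilon$ with probability at most $\epsilon/2$. If neither does, then $e^s-1\le s+s^2$ gives
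$$|A-u|\le\frac\epsilon8u+\frac8\epsilon\ln\frac2\epsilon\le\frac\epsilon8(u+K).\qquad\square$$

### A.2 Proof of Lemma 1

A candidate considered in Step 2 is hired with probability $b_tq_i$, which is at most its nominal probability. So the coupling in Step 3 exists, and the nominal process has its intended law. The real count never exceeds the nominal count. In each batch of positive gain, the expected real penalty increment is therefore at most the nominal one. In the other batches it is zero.

Suppose that $i$ first appears in a batch of positive gain in round $t$. Its real expected reward is $b_tq_ix_i$. It appears at most once per era, so its nominal rewards in all such batches sum to at most
$$b_tw_i\sum_{k\ge0}(\epsilon/2)^k\le(1+\epsilon)b_tw_i\le b_tq_ix_i.$$
Summing over candidates and rounds gives $U(\pi)\ge D$. $\square$

### A.3 Proof of Lemma 2

A state $\sigma$ records the round, the count, the unused candidates and the unspent part of the reward budget $W$. Let $F(\sigma)\in[0,W]$ be the optimal expected future gain. Let $\pi^*$ be a deterministic optimal policy that depends only on the state.

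The value $F$ cannot increase when the round or count increases, or when the candidate set or budget shrinks. Hence every batch of $\pi^*$ has nonnegative gain, since otherwise the empty batch would be better.

**Construction.** Consider a node with state $\sigma$ and count $a$, preceded on its path by mass $u$. Let $S_1,S_2,\dots$ be the batches that $\pi^*$ prescribes from $\sigma$ if the count stays at $a$. The node is final if no rounds remain or if $u+\mu(S_1)>K$. We choose the lists of final nodes below.

Otherwise the node is inner. Let $f_j$ be the value of $F$ after $S_1,\dots,S_j$ have been used, with count $a+1$. Let $\tau$ be the largest index such that either $\tau=1$ or
$$\sum_{j\le\tau}\mu(S_j)\le\delta\quad\text{and}\quad f_1-f_\tau\le\delta W.$$
The node's list is $L=(S_1,\dots,S_\tau)$. Let $\sigma_k$ be the state after this list, with count $a+k$. Create a child for each $\sigma_k$ with $a+k\le2K$.

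**Size.** The inner lists on a path have total mass at most $K+1$. Consider two consecutive inner nodes on the path. Their counts differ for at most $2K$ such pairs. If the counts agree, the second list begins with $S_{\tau+1}$. By maximality of $\tau$, one of the following then holds.

- The two lists have total mass above $\delta$. This occurs at most $2(K+1)/\delta$ times.
- The quantity $f_1$ drops by more than $\delta W$ from the first node to the second. As $f_1$ is nonincreasing along the path, this occurs at most $1/\delta$ times.

Both the depth and the degree are thus bounded in terms of $\epsilon$.

**Worth.** At an inner node, put $X=X_L$ and $\mu=\mu(L)$. We claim that
$$F(\sigma)\le\Gamma(L)+\mathbb E F(\sigma_X)+2\delta\mu W.\tag{2}$$
For $\tau=1$ this follows from the Bellman equation. For $\tau>1$, the policy $\pi^*$ follows $L$ until a round has an acceptance, gaining at most $\Gamma(L)$. After such a round, its future gain is at most $f_1\le F(\sigma_1)+\delta W$. Therefore
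$$F(\sigma)\le\Gamma(L)+\mathbb P(X=0)F(\sigma_0)+\mathbb P(X\ge1)\bigl(F(\sigma_1)+\delta W\bigr).$$
Since $\mathbb P(X\ge1)\le\mu$ and $\mathbb P(X\ge2)\le\mu^2\le\delta\mu$, we obtain (2).

Now run the walk. If it reaches a final node, continue with $\pi^*$, and let $Y$ be the sum of the gains of the batches in this continuation. If it stops for lack of a child, let $Y$ be the value of $F$ at the missing state. In both cases $Y\in[0,W]$. Summing (2) along the walk gives
$$\mathrm{OPT}_W\le\mathbb E\Bigl[\sum_{v\text{ inner, visited}}\Gamma(L_v)+Y\Bigr]+2\epsilon W.$$

Apply Lemma 6 to this whole experiment. On its event, the count after each inner list is at most $(1+\epsilon/4)(K+1)\le2K$, so the walk reaches a final node. Also, the count before each batch of level $l$ is at least $(1-\epsilon/4)K_l$. Every label in the continuation is then at most the true count, so the continuation has worth at least $Y$.

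Failure of the event costs at most $\epsilon W$ in expectation. Finally, give each final node the possible continuation of largest worth. $\square$

### A.4 Proof of Lemma 3

Write $X=X_Q$ and $V=\mathbb E\phi(X)$. If $V=0$, then $\phi(|Q|)=0$ and the function $\ell\equiv1$ suffices. Assume $V>0$.

**An exponential envelope.** The tails $s_j:=\mathbb P(X\ge j)$, $j\in\mathbb Z$, are log-concave, being a convolution of $\mathbf 1\{j\le0\}$ with Bernoulli laws. Let $k\ge0$ maximize $\phi(k)s_k$, and set
$$z:=\max\{\phi(k+1)/\phi(k),\ s_{k-1}/s_k\}\ge1.$$
By log-concavity and the choice of $k$, both ratios are at most $s_k/s_{k+1}$. If $k\ge1$, both are also at most $\phi(k)/\phi(k-1)$. Here division by zero gives $\infty$. Hence $k$ maximizes both $\phi(j)z^{-j}$ and $s_jz^j$ over $j\ge0$. Calling the maxima $c$ and $\Theta$, we have
$$\phi(j)\le cz^j,\qquad s_jz^j\le\Theta,\qquad\Theta\ge1,\qquad c\,\Theta=\phi(k)s_k\le V.$$
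If $z=1$, then $\phi$ is bounded, convex and nondecreasing, hence constant, and there is nothing to prove. Assume $z>1$.

Let $\ell_0(p):=\ln(1+p(z-1))$ and $H:=\sum_{p\in Q}\ell_0(p)$, so that $\mathbb Ez^X=e^H$. Under the law reweighted by $z^X$, the mean of $X$ is
$$\nu=\sum_{p\in Q}\frac{pz}{1+p(z-1)}.$$
The inequality $y/(1+y)\le\ln(1+y)$ gives $(1-1/z)\nu\le H$. Markov's inequality under the reweighted law yields
$$e^H\le2\,\mathbb E[z^X;X\le2\nu]\le2\Bigl(1+(1-1/z)\sum_{1\le j\le2\nu}z^js_j\Bigr)\le(2+4H)\Theta.$$
Consequently,
$$ce^H\le(2+4H)V.\tag{3}$$
Choose $H_0=H_0(\xi)$ so that $(2+4y)e^{-\xi y}\le1$ for all $y\ge H_0$.

**Case 1: $H\ge H_0$.** Use the single function $\ell_0$. By (3),
$$\mathbb E\phi(X_{Q'})\le c\,\mathbb Ez^{X_{Q'}}\le ce^{(1-\xi)H}\le V.$$

**Case 2: $H<H_0$.** Choose $\gamma\in(0,1)$ with $16\gamma H_0e^{H_0}(2+4H_0)\le\xi$. Call $p$ *small* if $pz\le\gamma$. Any other $p$ has $p>\gamma/2$ or $p(z-1)>\gamma/2$. The number of distinct values in $Q$ that are not small is therefore at most
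$$1+\frac{\ln(2/\gamma)}\epsilon+\frac{H_0}{\ln(1+\gamma/2)}.$$
Use the indicator function of each of these values, together with $p\cdot\mathbf 1\{p\text{ is small}\}$.

Form $X^*$ from $X$ by replacing each small Bernoulli variable by a Poisson variable of the same mean. Making the same replacement in $X_{Q'}$ cannot lower $\mathbb E\phi$, and gives a variable stochastically dominated by $X^*$. Thus $\mathbb E\phi(X_{Q'})\le\mathbb E\phi(X^*)$.

To bound the right side, let $d=\lceil1/(z-1)\rceil$. Convexity gives
$$\phi(j+1)-\phi(j)\le\phi(j+d)/d\le cz^{j+d}/d\le8c(z-1)z^j.$$
The last step uses $z\le2(z-1)$ when $z\ge2$, and $z^d\le e^2$ when $z<2$.

Pass from $X$ to $X^*$ one variable at a time. Small $p$ satisfy $p(z-1)\le2\ell_0(p)$, so at each step the sum $Y$ of the other variables has $\mathbb Ez^Y\le e^{2H}$. A Poisson variable of mean $p$ is at least $j$ with probability at most $p^j/j!$. For $j=1$ this is no more than the Bernoulli tail. The step therefore increases $\mathbb E\phi$ by at most
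$$\sum_{j\ge2}\frac{p^j}{j!}\cdot8c(z-1)z^{j-1}e^{2H}\le8\gamma c\,e^{2H}p(z-1).$$
By (3), the total increase is at most $16\gamma Hce^{2H}\le\xi V$. $\square$

### A.5 Proof of Lemma 4

Take $m$ from Lemma 3 and define
$$J=\frac{2h}\xi,\quad J_0=J+h+1,\quad J_1=J_0+h+\frac{J_0}\xi,\quad J_2=(m+1)J_1+J,\quad J_3=J_2+\frac{J_2}\xi.$$
All of these are $O(h)$. For a scale $\Omega$, put
$$\eta_0=\frac{\xi\Omega}h,\qquad\eta_1=\frac{\xi\Omega}{J_0},\qquad\eta_2=\frac{\xi\Omega}{J_2},\qquad\eta_3=\frac{\xi\Omega}{J_3}.$$

**The family.** A bundling in $\mathcal F$ is built as follows.

1. Choose $\Omega=2^kw_i$ with $i\in[n]$ and $0\le k\le\lceil\log_2n\rceil$.
2. Discard candidates with weight outside $[\xi\Omega/n,\Omega]$. Round the other weights down to the form $\Omega(1-\xi)^j$. This gives at most $h$ weight classes.
3. Sort the class of rounded weight $\bar w$ by increasing $q_i$. Cut it into consecutive chunks of size $s=\max(1,\lfloor\eta_0/\bar w\rfloor)$.
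4. Choose an initial sequence of complete chunks from each class, at most $J$ chunks in total. These are the types. Each has nominal weight $\bar w$, and its nominal probability is its largest $q_i$.
5. Cut each type into bundles of size $s'=\max(1,\lfloor\eta_3/\bar w\rfloor)$, discarding the remainder.

There are $O(n\log n)\cdot2^{J+h}=n^{O(1)}$ choices. Each type has at most $2\eta_0/\eta_3=O(1)$ bundles, so each bundling has $O(\log n)$ bundles.

Given $P$, choose $\Omega$ with $w(P)\le\Omega\le2w(P)$. If a class contains $k$ members of $P$, choose its first $\lfloor k/s\rfloor$ chunks. Every complete chunk has rounded weight at least $\eta_0/2$, so at most $2\Omega/\eta_0=J$ chunks are chosen.

We transform $L$ in four steps. Losses of worth are stated in units of $b$.

**Step 1: Few types.** Order the members of $P$ in each class by increasing $q_i$. If $s=1$, map the $r$th of them to position $r$ of the class. If $s>1$, delete the first $s$ and map the $r$th to position $r-s$.

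This map is injective, lands in the chosen chunks, and does not depend on $L$. The nominal weight and probability of an image are at most the weight and probability of its preimage.

Apply the map to $L$, deleting the discarded candidates. Discarding loses at most $\xi\Omega$, rounding the weights loses at most $\xi\Omega$, and the shift loses at most $h\eta_0=\xi\Omega$. Then empty every batch whose gain at its label is negative. The worth is now the sum of the gains, and the expected penalty increment of each batch is at most its reward.

From here on, a batch is a vector of numbers of members of each type. No later step increases the total use of any type. This gives (a), and keeps the total weight at most $\Omega$.

**Step 2: Few distinct batches.** Call a batch *minor* if its weight is at most $\eta_1$ and it is not last in its group. Give each minor batch $S$ a multiplicity $y_S\ge0$. Maximize the total gain of these batches, requiring each of the following to be at most its value at $y\equiv1$:

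- their use of each type;
- their mass in each group;
- their number of rounds.

There are at most $J_0$ constraints, so a basic optimal solution has at most $J_0$ positive variables. Rounding them down loses at most $J_0\eta_1=\xi\Omega$.

A *run* $(r,S)$ consists of $r\ge1$ copies of a batch $S$. Each batch that is not minor is a run with $r=1$. In total there are at most $J_0+h+\Omega/\eta_1=J_1$ runs. Arrange them group by group, keeping each group's last batch last, and fill unused rounds with empty batches at the end. The mass constraints give (b). No later step increases the mass of any batch, so (b) persists.

**Step 3: Sparse batches.** In a run $(r,S)$ with label $\alpha$, call a type $j$ occurring in $S$ *heavy* if $r\bar w_j>\eta_2$, and *light* otherwise. There are at most $\Omega/\eta_2$ pairs of a run and a heavy type. Leave these entries unchanged.

Let $Y$ count the acceptances among the heavy members of $S$, and set
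$$\phi(k):=\mathbb E\,\Lambda(\alpha+Y+k)-\Lambda(\alpha).$$
This function is nonnegative, nondecreasing and convex. It is also log-concave. Indeed, $y\mapsto\ln(e^y-\Lambda(\alpha))$ is increasing and concave, so $k\mapsto\Lambda(\alpha+k)-\Lambda(\alpha)$ is log-concave. Averaging over $Y$ is a convolution with a log-concave sequence.

Apply Lemma 3 to $\phi$ and the probabilities $b\bar q_j$ of the light members of $S$. For every run and each of its light types, introduce a nonnegative variable for the number of members per batch. Maximize the total weight, counting repetitions, subject to these constraints:

- each run satisfies its inequalities from Lemma 3;
- the mass of each run's batch does not increase;
- the total use of each type does not increase.

The current solution multiplied by $1-\xi$ is feasible, so the optimum loses weight at most $\xi\Omega$. There are at most $J_2$ constraints. Take a basic optimal solution and round it down, losing further weight at most $J_2\eta_2=\xi\Omega$. All constraints still hold. By Lemma 3, each expected penalty increment grows by a factor of at most $1+\xi$, which costs at most $\xi\Omega$ in total.

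At most $J_2+\Omega/\eta_2=J_3$ pairs of a run and a type now have a nonzero entry.

**Step 4: Whole bundles.** Turn each run $(r,S)$ into a move. If $S$ has $k$ members of a type with bundle size $s'$, take $\lfloor rk/s'\rfloor$ bundles of that type. Round-robin dealing gives each round at most $k$ of these members, so this only deletes offers. The deleted weight is at most $\eta_3$ per nonzero pair, and at most $J_3\eta_3=\xi\Omega$ in total.

The four steps lose at most $8\xi\Omega\le16\xi w(P)$, which proves (c). Since the map in Step 1 is injective, disjoint lists together use at most $s$ members of a chunk of size $s$. They need at most $\lfloor s/s'\rfloor$ of its bundles, which proves (d). $\square$

### A.6 Proof of Theorem 2

Algorithm 1 uses the family of Lemma 4 with $1/\xi=\lceil16GZ^2/(\epsilon^2\kappa)\rceil$.

**Modifying the script.** Take the script of Lemma 2. We change its lists while keeping the law of its walk.

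First, thin every offer. By (1), the worth on each path falls by at most $4\epsilon W$.

Second, empty the idle rounds. Each round is idle for exactly one of the $1/\epsilon$ offsets, so for some offset this costs at most $\epsilon W$.

Third, cut every list at the boundaries of epochs. The mass on a path is at most $n$, so each piece has at most $2+\log_{1+\epsilon/4}n\le h$ groups. For an era $e$, let $P_e$ be the set of candidates that appear in its rounds anywhere in the script. Let $b^{(e)}$ be its largest factor. Each node has reward at most $W$, so
$$\sum_eb^{(e)}w(P_e)\le ZW/\kappa.$$
In each era with $P_e\neq\emptyset$, apply Lemma 4 with $P=P_e$ and replace all the pieces. An era has at most $ZG/\epsilon$ pieces, so the total loss is at most
$$16\xi\cdot\frac{ZG}\epsilon\cdot\frac{ZW}\kappa\le\epsilon W.$$
The modified script has worth at least $\mathrm{OPT}_W-9\epsilon W$. By (a), the reward on each path is still at most $W$, and hence so is the worth.

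**Playing the script.** In the nominal process, use the chosen bundling in each era and play the moves of the current node. Bundles of one type are interchangeable, so (d) makes these moves feasible.

At an inner node $v$, the number of nominal acceptances is stochastically dominated by the original $X_{L_v}$, by (1) and (a). After playing the node, draw $X_{L_v}$ from a monotone coupling and move to the corresponding child. When the walk stops, play empty moves. The walk has its original law, and the nominal count on entering any node $v$ is at most $a_v$.

A batch earns at least its contribution to the worth whenever the current count is at most its label. There are three cases.

- The batch belongs to an inner node with a single batch, or to the first group of a final node. By (b), no mass precedes it within the node, so the condition holds.
- The batch belongs to an inner node of mass at most $\delta$. Given that this node is visited, it has no acceptance with probability at least $1-\delta$. All such nodes together cost at most $\delta W\le\epsilon W$ in expectation.
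- The batch has level $l$. By (1), (a) and (b), the nominal mass preceding it is at most $(1-\epsilon)K_{l+1}\le(1-3\epsilon/4)K_l$. On the event of Lemma 6 for the nominal process, the count is then at most $(1-\epsilon/2)K_l$. Being an integer, it is at most the label. Failure of this event costs at most $\epsilon W$ in expectation.

This strategy earns at least $\mathrm{OPT}_W-11\epsilon W$. It uses memory and randomness, but neither can improve on backward induction. Hence $D$ is at least as large. $\square$

### A.7 Proof of Lemma 5

We will find a policy $\pi$ with $U(\pi)\ge(1-\zeta)\mathrm{OPT}$, and a constant $\theta=\theta(\zeta)\in(0,1)$, such that the number $N$ of hires under $\pi$ satisfies
$$\mathbb E\,\Lambda(\mathrm{Bin}(N,\theta))\le(\theta/2)\,\mathbb E\,\Lambda(N).\tag{4}$$

To see that this suffices, run $\pi$ but send each offer only with probability $\theta$, simulating the other replies. By (4) and $\mathbb E\Lambda(N)\le R(\pi)$, this policy has value at least $\theta R(\pi)/2$. Thus $R(\pi)\le2\,\mathrm{OPT}/\theta$.

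Set $W=2\,\mathrm{OPT}/(\theta\zeta)$, and halt $\pi$ before the first round that would take its total reward above $W$. By Markov's inequality this happens with probability at most $\zeta$. It forfeits at most OPT in conditional expectation. Hence $\mathrm{OPT}_W\ge(1-2\zeta)\mathrm{OPT}$.

**Quadratic penalties.** Here $\Lambda(0)=\Lambda(1)=0$, and $\Lambda(k)/(k(k-1))$ is nondecreasing for $k\ge2$. The second factorial moment of $\mathrm{Bin}(k,\theta)$ is $\theta^2k(k-1)$, so $\mathbb E\Lambda(\mathrm{Bin}(k,\theta))\le\theta^2\Lambda(k)$. Take $\pi$ optimal and $\theta=1/2$.

**Linear penalty.** Take an optimal policy, order each batch, and imagine revealing the replies one at a time. Let $\pi$ omit all further offers once the mass reaches $u_0=2M+2\ln(1/\zeta)$. This is a valid policy, because the masses within a batch are known before it is sent.

If the count at the cutoff is at least $M$, each omitted hire would have cost $\lambda\ge x_i$, so nothing is lost. Since $\exp(-A+u/2)$ is a supermartingale, the probability of reaching the cutoff with a smaller count is at most $e^{M-u_0/2}=\zeta$. In that case the conditional expected loss is at most OPT. Thus $U(\pi)\ge(1-\zeta)\mathrm{OPT}$.

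The total mass of $\pi$ is at most $u_0+1\le cM$, where $c=3+2\ln(1/\zeta)$. Let $Y=(N-M)_+$. After any excess hire, the conditional expected number of later hires is at most $cM$. Counting pairs of excess hires gives $\mathbb E[Y(Y-1)]\le2cM\,\mathbb EY$.

For integers $0\le j\le k$ with $k\ge1$,
$$(j-M)_+\le\frac{j(j-1)}M\cdot\frac{(k-M)_+}k.$$
Using $(N-1)Y=MY+Y(Y-1)$, we obtain
$$\mathbb E(\mathrm{Bin}(N,\theta)-M)_+\le\frac{\theta^2}M\,\mathbb E[(N-1)Y]\le\theta^2(1+2c)\,\mathbb EY.$$
So (4) holds with $\theta=1/(2+4c)$. $\square$

### A.8 Proof of Theorem 1

For the penalties in Lemma 5, take $\zeta=\epsilon/3$ and run Algorithm 1 with accuracy at most $\zeta/(11C(\zeta))$. Lemma 1, Theorem 2 and Lemma 5 give $U(\pi)\ge(1-3\zeta)\mathrm{OPT}$. The algorithm does not need to know $W$. We reduce the other cases to these.

**$L_1^+$ with large values.** Let $N_H=\{i:x_i>\lambda\}$ and $\Delta=\sum_{i\in N_H}p_i(x_i-\lambda)$. Lower these values to $\lambda$, and write $U'$ and $\mathrm{OPT}'$ for the resulting instance. Then $\mathrm{OPT}\le\mathrm{OPT}'+\Delta$.

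Given a policy $\pi'$ for that instance, run it, but send offers to all of $N_H$ in round 1. When $\pi'$ asks for $i\in N_H$ in round $t$, report an acceptance with probability $\beta_t$ if $i$ accepted, and report a rejection otherwise. Then $\pi'$ sees replies with the correct law. Every unreported hire has lowered value $\lambda$, which covers its marginal penalty. The resulting policy has value at least $U'(\pi')+\Delta$, so the ratio is preserved.

**The hard cap.** Use $L_1^+$ with
$$\lambda=1+\frac{\sum_ix_i}{\prod_i(\beta_Tp_i/2)}.$$
All values are below $\lambda$, and the optimum is at least the optimum under the cap. Each nominal probability of candidate $i$ is at least $\beta_Tp_i/2$. A nonempty batch with $a+|S|>M$ therefore has negative gain, because of the event that all its members accept. Algorithm 1 never sends such a batch. As the real count is at most the nominal count $a$, the cap always holds.

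**Two-sided losses.** We have
$$|k-M|=M-k+2(k-M)_+,\qquad(k-M)^2=M^2-(2M-1)k+k(k-1).$$
For $L_1$, it follows that $U-U(\emptyset)$ is the $L_1^+$ objective with values $x_i+\lambda$ and parameter $2\lambda$ (compare [10, Theorem 5]). For $L_2$, it is the objective with values $x_i+\lambda(2M-1)$ and penalty $\lambda k(k-1)$. Both are covered above. $\square$

### A.9 Proof of Theorem 3

In 3-Partition we are given positive integers $d_1,\dots,d_{3T}$ in $(B/4,B/2)$ with sum $TB$. We must decide whether they split into $T$ sets of sum $B$. This is NP-hard even when $B$ is polynomial in $T$.

Use $T$ rounds with $\beta_t\equiv1$, $M=1$ and $\lambda=2$. Set
$$\theta=\frac1{12T^3B^3},\qquad p_i=\theta d_i,\qquad x_i=2\theta B-p_i\in(0,2).$$
Each hire after the first costs at least 2, so an optimal policy may stop after the first round with an acceptance. It is then described by disjoint batches $S_1,\dots,S_T$.

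For both losses, $|\Lambda(k)-k(k-1)|\le k(k-1)(k-2)$ for all integers $k\ge0$. Let $S$ have mass $\mu$. The second factorial moment of $X_S$ is $\mu^2-\sum_{i\in S}p_i^2$, and the third is at most $\mu^3$. Also $R(S)=2\theta B\mu-\sum_{i\in S}p_i^2$. Hence
$$|g_0(S)-(2\theta B\mu-\mu^2)|\le\mu^3.$$

The total mass is $u=\theta TB$. Each round is reached with probability at least $1-u$, and $|2\theta B\mu-\mu^2|\le2u\mu$. Summing over the rounds gives
$$\Bigl|U(\pi)-\theta^2\Bigl(TB^2-\sum_{t=1}^T\bigl(\textstyle\sum_{i\in S_t}d_i-B\bigr)^2\Bigr)\Bigr|\le3u^3=\frac{\theta^2}4.$$
If a partition exists, then $\mathrm{OPT}\ge\theta^2(TB^2-1/4)$. Otherwise $\mathrm{OPT}\le\theta^2(TB^2-3/4)$. All numerators and denominators are polynomially bounded, and the relative gap is at least $1/(2TB^2)$. Both claims follow. $\square$
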